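\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tod}{\xrightarrow{D}}

\begin{document}

\title{{\bf Four sequences decide the asymptotic normality of homogeneity test statistics for DNA evolutionary models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the null distribution of the between-groups Hamming statistic $T_n$ for $n$ DNA sequences with $K$ sites, divided into $G$ groups. Bordin, Pinheiro and Pinheiro state a normal limit as $K\to\infty$ when the sequences are conditionally independent given their common ancestor, the sites are mixing, and $n$ is bounded or $n/K\to0$.

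Assuming only exchangeability, we show that three properties are equivalent: asymptotic normality for every fixed choice of group sizes; asymptotic normality uniformly over all sample sizes, numbers of groups and group sizes; and asymptotic normality of the single contrast $D_{12}-D_{23}+D_{34}-D_{41}$ of the distances among four sequences. The equivalence needs no mixing condition, no control of moments beyond the second, and no relation between $n$ and $K$. It yields a Student test that is valid uniformly over all designs. For the usual substitution models on an arbitrary clock genealogy, it becomes an explicit necessary and sufficient condition on one conditional variance.

\medskip
\noindent\textit{Keywords}: Quasi $U$-statistics, Exchangeable arrays, Hamming distance, Hardy's uncertainty principle, Coalescent, Substitution models.
\end{abstract}

\section{Introduction}

Groups of DNA sequences are often compared by splitting their total diversity into a within-groups and a between-groups part (Excoffier et al., 1992). For the Hamming distance, the between-groups part $T_n$ is a degenerate weighted $U$-statistic under homogeneity, called a quasi $U$-statistic by Pinheiro et al.\ (2009, 2011). Its distribution depends on the number $K$ of sites, the group sizes, the dependence among sites and the genealogy of the $n$ sequences.

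Bordin et al.\ (2026, Theorem 3.2) consider sequences that are conditionally i.i.d.\ given their most recent common ancestor (MRCA). Under a mixing condition on the sites, they state that $T_n/\sqrt{\Var(T_n)}\tod N(0,1)$ as $K\to\infty$, provided that $n$ is bounded or $n/K\to0$.

More is known for independent observations and large samples. Hall (1984) and de Jong (1987) give normal limits for degenerate quadratic statistics under fourth-moment conditions, and D\"obler (2023) gives a Berry--Esseen bound. Under conditions of this type, two-sample statistics are asymptotically normal without a restriction on $n/K$ (Chen and Qin, 2010; Gao and Shao, 2023). Huang et al.\ (2023) and Cai and Hu (2026) obtain approximations by Gaussian quadratic forms, and Liu et al.\ (2024) give sufficient conditions for normality under random permutation. Fixed and growing sample sizes are treated under separate sets of assumptions by Chakraborty and Zhang (2021) and Zhu and Shao (2021).

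Our main result, Theorem \ref{main}, is that no further assumption is needed to pass from fixed to growing samples, and that one limit theorem for four sequences suffices for both. Let $D_{ij}$ be the distance between sequences $i$ and $j$, and put
\[
\Xi=D_{12}-D_{23}+D_{34}-D_{41}.
\]
For exchangeable sequences we prove that, as $K\to\infty$,
\[
\frac{\Xi}{\sqrt{\Var(\Xi)}}\tod N(0,1)
\quad\Longleftrightarrow\quad
\sup_{G,\,n_1,\dots,n_G}\ \sup_x\left|P\left(\frac{T_n}{\sqrt{\Var(T_n)}}\le x\right)-\Phi(x)\right|\to0 .
\]
Both statements are also equivalent to asymptotic normality for all fixed group sizes. Thus, in any model where the bounded-$n$ conclusion of Bordin et al.\ holds, it holds for arbitrary growth of $n$ and $G$ and arbitrary imbalance. To our knowledge these equivalences are new even for i.i.d.\ sequences.

The proof draws on several known ideas. Limits are described by the Aldous--Hoover representation, and moments are expanded over graphs, as has been done for permutation statistics since Daniels (1944). The key analytic fact is that a Gaussian is extremal among nonnegative positive definite functions. This is a consequence of a theorem of Hardy (1933); see Jaming et al.\ (2009). The role of $\Xi$ resembles that of the four-cycle for quasi-random graphs (Chung et al., 1989).

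Section \ref{sec2} describes the statistic and its moments. Section \ref{sec3} proves the equivalence and derives the Student test. Section \ref{sec4} evaluates the criterion in evolutionary models, and Section \ref{sec5} discusses its scope.

\section{Genetic Diversity and Contrasts}\label{sec2}

For each $K$, let $\mathbf X_i=(X_{i1},\dots,X_{iK})$, $i\le N_K$, be random DNA sequences, with Hamming distances
\[
D_{ij}=\frac1K\sum_{k=1}^K\mathbb I(X_{ik}\ne X_{jk}).
\]
Throughout, we work under the null hypothesis
\[
H_0:\quad\text{the $N_K$ sequences are exchangeable, and } N_K\to\infty .
\]
The value $N_K=\infty$ is allowed, so conditionally i.i.d.\ sequences are included. So is sampling without replacement from a large population with any genealogy. Under $H_0$ we have $E\Xi=0$. We assume that $s^2=\Var(\Xi)/4$ is positive; otherwise $T_n=0$, by Proposition \ref{iso} below.

A \emph{design} is a vector $(n_1,\dots,n_G)$ with $G\ge2$, all $n_g\ge2$ and $n=\sum_g n_g\le N_K$. It assigns the first $n$ sequences to consecutive groups of these sizes. The between-groups statistic, also denoted $D_n(t,B)$ by Bordin et al.\ (2026), is
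\[
T_n=\binom n2^{-1}\sum_{i<j\le n}\eta_{ij}D_{ij},\qquad
\eta_{ij}=\begin{cases}1,& i,j\text{ in different groups},\\[2pt] -\dfrac{n-n_g}{n_g-1},& i,j\text{ both in group }g.\end{cases}
\]
Since $\sum_{j\ne i}\eta_{ij}=0$ for every $i$, the statistic is unchanged if $D_{ij}$ is replaced by its second-order Hoeffding component, which is the form used in that paper.

All arrays below are symmetric with zero diagonal. An array is \emph{exchangeable} if its law is invariant under relabelling of the indices. Write $\ip ay=\sum_{i<j}a_{ij}y_{ij}$ and $\|a\|^2=\ip aa$. A \emph{contrast} is a nonrandom $n\times n$ array whose rows sum to zero. For $n\ge3$ the contrasts form a space $\M_n$ of dimension $d_n=n(n-3)/2$, and $\M_m\subset\M_n$ for $m\le n$ after padding with zeros. Both $\eta$ and the coefficients of $\Xi$ are contrasts. There is no nonzero contrast on fewer than four sequences.

\begin{proposition}\label{iso}
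If $y$ is a square integrable exchangeable array on $n\ge4$ indices and $a\in\M_n$, then $E\ip ay=0$ and
\[
E\ip ay^2=\tfrac14\|a\|^2E(y_{12}-y_{23}+y_{34}-y_{41})^2\le4\|a\|^2Ey_{12}^2 .
\]
\end{proposition}

\begin{proof}
The entries of $a$ sum to zero, which gives the mean. Fix a pair $e$. The sum of $a_f$ over the pairs $f$ sharing exactly one index with $e$ is $-2a_e$, so the sum over the pairs disjoint from $e$ is $a_e$. Hence
\[
E\ip ay^2=\|a\|^2\left(Ey_{12}^2-2Ey_{12}y_{13}+Ey_{12}y_{34}\right).
\]
Taking for $a$ the coefficients of $\Xi$ identifies the last factor. The inequality follows from Minkowski's inequality.
\end{proof}

For a nonzero contrast $a$, the variable
\[
W(a)=\frac{\ip aD}{s\|a\|}
\]
therefore has mean $0$ and variance $1$. In particular, $W(\eta)=T_n/\sqrt{\Var(T_n)}$.

Let $B=B^{(n)}$ be the orthogonal projection of $(D_{ij})_{i,j\le n}$ onto $\M_n$. This is the $U$-centred matrix of Sz\'ekely and Rizzo (2014); see also Zhang (2026). With $D_{i\cdot}=\sum_{j\le n}D_{ij}$ and $D_{\cdot\cdot}=\sum_{i\le n}D_{i\cdot}$,
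\begin{equation}\label{ucent}
B_{ij}=D_{ij}-\frac{D_{i\cdot}+D_{j\cdot}}{n-2}+\frac{D_{\cdot\cdot}}{(n-1)(n-2)},\qquad i\ne j .
\end{equation}
The array $B$ is exchangeable, and $\ip aB=\ip aD$ for all $a\in\M_n$.

\begin{proposition}\label{centre}
For $n\ge4$ we have $EB_{12}B_{13}=-EB_{12}^2/(n-2)$. Moreover, $B_{12}$ is $(n-3)/(n-1)$ times the average of $D_{12}-D_{2u}+D_{uv}-D_{v1}$ over distinct $u,v\in\{3,\dots,n\}$.
\end{proposition}

\begin{proof}
For the first claim, take expectations in $B_{12}\sum_jB_{1j}=0$. In the average we may replace $D$ by $B$. The zero row sums give $\sum_{u\ge3}B_{2u}=\sum_{v\ge3}B_{v1}=-B_{12}$ and $\sum_{u,v\ge3}B_{uv}=2B_{12}$. The average is thus
\[
B_{12}\left\{1+\frac2{n-2}+\frac2{(n-2)(n-3)}\right\}=\frac{n-1}{n-3}B_{12}.\qedhere
\]
\end{proof}

The next proposition is the source of uniformity in the design. It shows that the $p$-th moment of any contrast is controlled by $2p$ sequences.

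\begin{proposition}\label{mom}
For each integer $p\ge1$ there is a constant $C_p$ with the following property. If $y$ and $z$ are exchangeable arrays on $n\ge2p$ indices with finite $p$-th moments, and $a\in\M_n$ has $\|a\|=1$, then
\[
\left|E\ip ay^p-E\ip az^p\right|\le C_p\max\left|Ey_{e_1}\cdots y_{e_p}-Ez_{e_1}\cdots z_{e_p}\right|,
\]
where the maximum is over all choices of pairs $e_1,\dots,e_p$ from $\{1,\dots,2p\}$.
\end{proposition}

\begin{proof}
Expand $2^p\ip ay^p$ as a sum over $(i_1,j_1,\dots,i_p,j_p)$, and group the terms by the pattern of equalities among these indices. A pattern defines a multigraph $\Gamma$ with $p$ edges and no isolated vertex, and the number of patterns depends only on $p$. By exchangeability, $E\prod_ry_{i_rj_r}$ depends only on the pattern. Its coefficient is
\[
[a]_\Gamma=\sum_{\iota}\ \prod_{xw\in\Gamma}a_{\iota(x)\iota(w)},
\]
where $\iota$ runs over the injective maps from the vertices of $\Gamma$ into $\{1,\dots,n\}$. It suffices to bound $[a]_\Gamma$ in terms of $p$. We use induction on the number of vertices. If $\Gamma$ has a loop, in particular if it has only one vertex, then $[a]_\Gamma=0$. Assume that it has no loop.

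Suppose that a vertex $x$ has degree one. The unrestricted sum over $\iota(x)$ vanishes, because the rows of $a$ sum to zero. Hence $[a]_\Gamma=-\sum_{w\ne x}[a]_{\Gamma_{xw}}$, where $\Gamma_{xw}$ is obtained by identifying $x$ with $w$. The induction hypothesis applies to each term.

If all degrees are at least two, take absolute values and drop the injectivity. Sum out one vertex at a time, using
\[
\sum_i\prod_{r\in J}f_r(i)\le\prod_{r\in J}\Big(\sum_if_r(i)^2\Big)^{1/2},\qquad f_r\ge0,\quad |J|\ge2,
\]
where $J$ is the set of edges at that vertex. Each step keeps one factor for each edge and preserves the $\ell^2$ norm of that factor. This form of H\"older's inequality (Finner, 1992) gives $|[a]_\Gamma|\le(\sum_{i,j}a_{ij}^2)^{p/2}=2^{p/2}$.
\end{proof}

\section{Asymptotic Theory}\label{sec3}

We use three classical results.

\begin{itemize}
\item \emph{The Aldous--Hoover theorem} (Aldous, 1981; Kallenberg, 2005, Chapter 7). An infinite exchangeable array has the law of
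\begin{equation}\label{AH}
Y_{ij}=F(U,U_i,U_j,U_{\{i,j\}}),\qquad i\ne j,
\end{equation}
where all the $U$'s are independent and uniform on $[0,1]$, and $F$ is measurable and symmetric in its two middle arguments. We always take such an array in this form.
\item \emph{Hardy's theorem} (Hardy, 1933). If $|f(x)|\le Ce^{-x^2/2}$ for almost all $x$ and $|\int e^{itx}f(x)\,dx|\le Ce^{-t^2/2}$ for all real $t$, then $f$ is almost everywhere a constant multiple of $e^{-x^2/2}$.
\item \emph{Cram\'er's theorem} (Cram\'er, 1936). If the sum of two independent random variables is normal, then each of them is normal or constant.
\end{itemize}

We first describe the possible limits of the centred distances.

\begin{lem}\label{limit}
Suppose that every $N_K$ is finite and that the variables $\Xi^2/s^2$ are uniformly integrable. Put $Y^K=B^{(N_K)}/s$. Then the variables $(Y^K_{12})^2$ are uniformly integrable. Every subsequence has a further subsequence along which the finite-dimensional distributions of $Y^K$ converge to those of an infinite exchangeable array $Y$. The variables $Y_{ij}$, $i<j$, are orthonormal, and
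\begin{equation}\label{degen}
E(Y_{12}\mid U,U_1)=0 .
\end{equation}
Along this subsequence, $W(a)\tod\ip aY/\|a\|$ for every fixed nonzero contrast $a$.
\end{lem}

\begin{proof}
By Proposition \ref{centre} and Jensen's inequality, $(Y^K_{12})^2$ is at most an average of variables distributed as $\Xi^2/s^2$. This gives uniform integrability. Tightness and a diagonal argument give $Y$, and mixed second moments pass to the limit. Since $N_K\to\infty$, Proposition \ref{centre} gives $EY_{12}Y_{13}=0$. By \eqref{AH}, this is the second moment of the left side of \eqref{degen}, so \eqref{degen} holds. It follows that $E(Y_{12}\mid U)=0$, and hence $EY_{12}Y_{34}=0$. Now $E(Y_{12}-Y_{23}+Y_{34}-Y_{41})^2=4$ yields $EY_{12}^2=1$. Finally, $W(a)=\ip a{Y^K}/\|a\|$ for large $K$.
\end{proof}

The next lemma is a probabilistic form of the extremality of the Gaussian mentioned in the introduction.

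\begin{lem}\label{hardy}
Let $\xi$ and $\xi'$ be conditionally i.i.d.\ given a $\sigma$-field $\mathcal G$. If $\xi-\xi'\sim N(0,2\sigma^2)$ with $\sigma>0$, then the conditional law of $\xi$ given $\mathcal G$ is almost surely normal with variance $\sigma^2$.
\end{lem}

\begin{proof}
Rescale so that $Z=\xi-\xi'$ has the standard normal density $\varphi$. Let $\psi$ be the conditional characteristic function of $\xi$. For $A\in\mathcal G$, the measure $P(\{Z\in\cdot\}\cap A)$ has a density $f$ with $0\le f\le\varphi$. Its Fourier transform is $E[\mathbb I_A|\psi(t)|^2]$, and
\[
0\le E\left[\mathbb I_A|\psi(t)|^2\right]\le E|\psi(t)|^2=e^{-t^2/2}.
\]
Hardy's theorem gives $f=P(A)\varphi$. Thus $Z$ is standard normal conditionally on $\mathcal G$. Apply Cram\'er's theorem to the conditional law.
\end{proof}

We now give two characterizations of the i.i.d.\ Gaussian array. The first involves only four indices.

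\begin{proposition}\label{quartet}
Let $Y$ be an integrable infinite exchangeable array satisfying \eqref{degen}. If $Y_{12}-Y_{23}+Y_{34}-Y_{41}\sim N(0,4)$, then the $Y_{ij}$, $i<j$, are i.i.d.\ $N(0,1)$.
\end{proposition}

\begin{proof}
Given $(U,U_1,U_3)$, the variables $\xi=Y_{12}-Y_{32}$ and $\xi'=Y_{14}-Y_{34}$ are i.i.d., and they are centred by \eqref{degen}. Their difference is $N(0,4)$. By Lemma \ref{hardy}, $\xi$ is conditionally $N(0,2)$.

Put $\phi_t(x,y)=\int_0^1\exp\{itF(U,x,y,z)\}\,dz$. For almost every value of $U$ and every rational $t$, we have shown that
\begin{equation}\label{gram}
\int_0^1\phi_t(x,y)\overline{\phi_t(x',y)}\,dy=e^{-t^2}\qquad\text{for almost all }(x,x').
\end{equation}
Let $g\in L^2[0,1]$ have integral zero. Multiplying \eqref{gram} by $g(x)\overline{g(x')}$ and integrating gives
\[
\int_0^1\Big|\int_0^1g(x)\phi_t(x,y)\,dx\Big|^2dy=0 .
\]
So $\phi_t(x,y)$ is almost everywhere a function of $y$ alone. Being symmetric, it is almost everywhere equal to its integral $c_U(t)=E(e^{itY_{12}}\mid U)$.

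By \eqref{gram} and continuity, $|c_U(t)|^2=e^{-t^2}$ for all $t$. Cram\'er's theorem and $E(Y_{12}\mid U)=0$ give $c_U(t)=e^{-t^2/2}$. Hence each $Y_{ij}$ is $N(0,1)$ given $U,U_1,U_2,\dots$. By \eqref{AH}, the entries are also independent given these variables.
\end{proof}

The second characterization involves the within-group sums
\[
S_m=\sum_{1\le i<j\le m}Y_{ij},\qquad S_m'=\sum_{m<i<j\le2m}Y_{ij}.
\]
It requires a different argument. Indeed, for graphs, the densities of all cliques do not force quasi-randomness (Shapira and Tyomkyn, 2021). Here we can use the whole moment generating function, which we expand near the origin over connected graphs, as in the Mayer expansion.

\begin{proposition}\label{clique}
Let $Y$ be an infinite exchangeable array. Suppose that $S_m\sim N(0,\binom m2)$ and $S_m+S_m'\sim N(0,2\binom m2)$ for every $m\ge2$. Then the $Y_{ij}$, $i<j$, are i.i.d.\ $N(0,1)$.
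\end{proposition}

\begin{proof}
\emph{Step 1: conditioning on $U$.} Given $U$, the sums $S_m$ and $S_m'$ are i.i.d. So, for real $\theta$, the variable $\Lambda=E[\exp\{\theta S_m-\binom m2\theta^2/2\}\mid U]$ satisfies $E\Lambda=E\Lambda^2=1$, and $\Lambda=1$ almost surely. Taking rational $\theta$, we see that for almost every value of $U$ each $S_m$ is conditionally $N(0,\binom m2)$. Fix such a value and work under the conditional law. In particular, $Y_{12}=S_2\sim N(0,1)$.

For $0\le\theta\le1$ define
\[
u_\theta(x,y)=E\big(e^{\theta Y_{12}-\theta^2/2}\mid U_1=x,U_2=y\big)-1=\sum_{k\ge1}\theta^kh_k(x,y).
\]
Here $k!\,h_k$ is the conditional expectation of the $k$-th Hermite polynomial of $Y_{12}$. The kernels $h_k$ are real and symmetric, and
\begin{equation}\label{dom}
\sum_{k\ge1}|h_k(x,y)|\le E\big(e^{|Y_{12}|+1/2}\mid U_1=x,U_2=y\big).
\end{equation}
The right side belongs to $L^p([0,1]^2)$ for every finite $p$.

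If all $h_k$ vanish, then $Y_{12}$ has the standard normal moments given $(U_1,U_2)$. It is then conditionally $N(0,1)$, and the proposition follows from \eqref{AH}. Suppose instead that $r$ is the first index with $h_r\ne0$, and write $h=h_r$. By \eqref{dom},
\begin{equation}\label{ulim}
\theta^{-r}u_\theta\to h\quad\text{in every }L^p,\ p<\infty,\quad\text{as }\theta\downarrow0 .
\end{equation}

\emph{Step 2: connected graphs.} For a simple graph $\Gamma$ on $\{1,\dots,v\}$ put $I_\theta(\Gamma)=E\prod_{ij\in\Gamma}u_\theta(U_i,U_j)$. Let $c_v$ be the sum of $I_\theta(\Gamma)$ over the connected graphs on this vertex set, so that $c_1=1$. Since $I_\theta$ factorizes over connected components,
\[
1=E\prod_{i<j\le m}\{1+u_\theta(U_i,U_j)\}=\sum_{\mathcal P}\prod_{J\in\mathcal P}c_{|J|},
\]
where $\mathcal P$ runs over the partitions of $\{1,\dots,m\}$. By induction on $m$, we get $c_v=0$ for every $v\ge2$.

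Let $g_\theta(x)=\int_0^1u_\theta(x,y)\,dy$. The identity $c_3=0$ reads
\[
3\int_0^1g_\theta^2=-I_\theta(\text{triangle})=O(\theta^{3r}).
\]
So the coefficients of $\theta^k$ in the power series of $g_\theta$ vanish for $k<3r/2$. By \eqref{dom}, there is a function $g$, possibly zero, such that
\begin{equation}\label{glim}
\theta^{-3r/2}g_\theta\to g\quad\text{in every }L^p,\ p<\infty,\quad\text{as }\theta\downarrow0 .
\end{equation}

\emph{Step 3: the leading terms.} Let $\Gamma$ be connected, with $v\ge3$ vertices, $e$ edges and $\ell$ leaves. No two leaves are adjacent. Integrating them out replaces $\ell$ of the factors $u_\theta$ by $g_\theta$. By \eqref{ulim}, \eqref{glim} and H\"older's inequality, $I_\theta(\Gamma)=O(\theta^{r(e+\ell/2)})$. Now
\[
e+\frac\ell2=\frac12\sum_x\max\{\deg x,2\}\ge v,
\]
with equality only when $\Gamma$ is a path or a cycle. There are $v!/2$ labelled paths and $(v-1)!/2$ labelled cycles.

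Let $H$ be the integral operator on $L^2[0,1]$ with kernel $h$. It is self-adjoint, Hilbert--Schmidt and nonzero. Denote its eigenvalues by $\lambda_j$. Dividing the identity $c_v=0$ by $\theta^{rv}(v-1)!/2$ and letting $\theta\downarrow0$ gives
\begin{equation}\label{spectral}
v\int_0^1g\,H^{v-3}g+\sum_j\lambda_j^v=0\qquad\text{for every }v\ge3 .
\end{equation}

\emph{Step 4: the contradiction.} Let $\lambda=\max_j|\lambda_j|>0$. Let $m_\pm$ be the multiplicities of $\pm\lambda$, and let $\gamma_\pm$ be the squared norms of the projections of $g$ on the corresponding eigenspaces. The rest of the spectrum lies in $[-\lambda',\lambda']$ for some $\lambda'<\lambda$, and $\sum_j\lambda_j^2<\infty$. Dividing \eqref{spectral} by $\lambda^{v-3}$, we obtain
\[
v\{\gamma_+-(-1)^v\gamma_-\}+\lambda^3\{m_++(-1)^vm_-\}\to0\qquad(v\to\infty).
\]
Odd values of $v$ force $\gamma_+=\gamma_-=0$. Even values then force $m_++m_-=0$, which is impossible.
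\end{proof}

We can now prove the main result. Write $\Delta(Z)=\sup_x|P(Z\le x)-\Phi(x)|$.

\begin{theorem}\label{main}
Under $H_0$, the following statements are equivalent as $K\to\infty$.
\begin{itemize}
\item[(a)] $\Xi/\sqrt{\Var(\Xi)}\tod N(0,1)$.
\item[(b)] $T_n/\sqrt{\Var(T_n)}\tod N(0,1)$ for every fixed design with two or three groups.
\item[(c)] $\sup\Delta\big(T_n/\sqrt{\Var(T_n)}\big)\to0$, where the supremum is over all designs.
\item[(d)] $\sup\Delta(W(a))\to0$, where the supremum is over all finite $n\le N_K$ and all nonzero $a\in\M_n$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (d) implies (a) and (c), and (c) implies (b). Assume (a) or (b), and suppose that (d) fails. Along a subsequence there are then contrasts $a_K$ on $n(K)\le N_K$ indices with $\|a_K\|=1$ and $\Delta(W(a_K))\ge\varepsilon>0$. Replacing $N_K$ by $\min\{N_K,\max(n(K),K)\}$, we may assume that $N_K$ is finite.

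\emph{Step 1: a limit array exists.} If $Z_K\tod N(0,1)$ and $EZ_K^2=1$, then the $Z_K^2$ are uniformly integrable. Under (a), this applies to $\Xi/(2s)$. Under (b), it applies to the design $(2,2)$, for which
\[
\ip\eta D=\sum_{i<j\le4}D_{ij}-3(D_{12}+D_{34}).
\]
Interchanging the labels $2$ and $4$ gives a variable with the same law, which differs from this one by $3\Xi$. In both cases, therefore, $\Xi^2/s^2$ is uniformly integrable. Pass to a further subsequence as in Lemma \ref{limit}, with limit $Y$.

\emph{Step 2: the entries of $Y$ are i.i.d.\ $N(0,1)$.} Under (a), this is Proposition \ref{quartet}. Under (b), we have $\ip\eta Y\sim N(0,\|\eta\|^2)$ for every design with two or three groups. For $i$ in group $g$ and $j\ne i$,
\[
-\frac{\eta_{ij}}{n-1}=\frac{\mathbb I(j\text{ is in group }g)}{n_g-1}-\frac1{n-1}.
\]
Fix $m$, take the design $(m,n-m)$ or $(m,m,n-2m)$, and let $n\to\infty$. Compare $-(m-1)\eta/(n-1)$ with the indicator of the pairs lying within one of the small groups. The difference is $O(n^{-1})$ on the $O(n)$ pairs that meet a small group, and $O(n^{-2})$ on the other pairs. Its norm thus tends to zero. Since the entries of $Y$ are orthonormal, $-(m-1)\ip\eta Y/(n-1)$ converges in $L^2$ to $S_m$ for the first design and to $S_m+S_m'$ for the second. These sums are therefore centred normal, with variances $\binom m2$ and $2\binom m2$, and Proposition \ref{clique} applies.

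\emph{Step 3: from the limit array to $a_K$.} Let $\chi_L(y)=\max\{-L,\min(y,L)\}$. For fixed pairs $e_1,\dots,e_p$,
\[
\lim_{L\to\infty}\lim_{K\to\infty}E\prod_{q=1}^p\chi_L(Y^K_{e_q})=E\prod_{q=1}^pY_{e_q}.
\]
There are countably many such products. We can thus choose $L_K\to\infty$ so slowly that every mixed moment of the exchangeable array $Z^K_{ij}=\chi_{L_K}(Y^K_{ij})$ converges to that of $Y$. Regard $a_K$ as an element of $\M_{N_K}$. By Proposition \ref{mom},
\[
E\ip{a_K}{Z^K}^p-E\ip{a_K}Y^p\to0\qquad\text{for every }p .
\]
By Step 2, $\ip{a_K}Y$ is exactly $N(0,1)$. The method of moments gives $\ip{a_K}{Z^K}\tod N(0,1)$. Finally, $W(a_K)=\ip{a_K}{Y^K}$. Proposition \ref{iso}, applied to $Y^K-Z^K$, and uniform integrability give
\[
E\{W(a_K)-\ip{a_K}{Z^K}\}^2\le4E\left[(Y^K_{12})^2\,\mathbb I(|Y^K_{12}|>L_K)\right]\to0 .
\]
Hence $W(a_K)\tod N(0,1)$. Since $\Phi$ is continuous, $\Delta(W(a_K))\to0$, a contradiction.
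\end{proof}

The proof uses only that $(D_{ij})$ is a square integrable exchangeable array, and $K$ serves only as an index. Theorem \ref{main} therefore holds for any symmetric kernel with finite variance, such as a corrected evolutionary distance, a Euclidean distance or a reproducing kernel.

In practice $\Var(T_n)$ is unknown. Following the form of the distance correlation $t$-test of Sz\'ekely and Rizzo (2013), put
\[
R_n=\frac{\ip\eta D}{\|\eta\|\,\|B^{(n)}\|},\qquad T_n^*=\frac{\sqrt{d_n-1}\,R_n}{\sqrt{1-R_n^2}},
\]
with $T_n^*=0$ if a denominator vanishes. Chakraborty and Zhang (2021) use a related Student calibration for two independent samples. Let $F_\nu$ be Student's distribution function with $\nu$ degrees of freedom.

\begin{theorem}\label{student}
Under $H_0$ and (a), $\sup_x|P(T_n^*\le x)-F_{d_n-1}(x)|\to0$ uniformly over all designs.
\end{theorem}

\begin{proof}
By passing to subsequences, it suffices to treat a fixed design and a sequence of designs with $n\to\infty$. For fixed $n$, statement (d) and the Cram\'er--Wold device show that $B^{(n)}/s$ converges in law to a standard Gaussian vector in $\M_n$. The continuous mapping theorem gives the Student limit.

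For $n\to\infty$, put $\hat s_n^2=\|B^{(n)}\|^2/d_n$. Apply Proposition \ref{iso} to a uniformly random relabelling of the observed distance matrix, and sum over an orthonormal basis of $\M_n$. This shows that $\hat s_n^2$ is the average of $(D_{ij}-D_{jk}+D_{kl}-D_{li})^2/4$ over distinct $i,j,k,l\le n$. Consequently, for $4\le m\le n$, it is the average of the statistics $\hat s_m^2$ computed from all subsamples of size $m$. By the fixed-size case and uniform integrability,
\[
\limsup_{K\to\infty}E\left|\frac{\hat s_n^2}{s^2}-1\right|\le\lim_{K\to\infty}E\left|\frac{\hat s_m^2}{s^2}-1\right|=E\left|\frac{\chi^2_{d_m}}{d_m}-1\right|\le\sqrt{\frac2{d_m}} .
\]
As $m$ is arbitrary, $\hat s_n/s\to1$ in probability. By (c), $\sqrt{d_n}\,R_n=W(\eta)s/\hat s_n\tod N(0,1)$. So $T_n^*\tod N(0,1)$, and $F_{d_n-1}\to\Phi$ uniformly.
\end{proof}

\section{Study of Evolutionary Models}\label{sec4}

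We begin with a remark on the mixing hypothesis. The condition displayed in Theorem 3.2 of Bordin et al.\ (2026) asks that the covariances between the site kernels sum to $O(K)$. Their proof appeals to a central limit theorem of Withers (1981), which needs more, and the covariance condition alone does not give normality.

To see this, take i.i.d.\ sequences whose first $m=\lfloor\sqrt K\rfloor$ sites are copies of one uniform nucleotide, all other sites being independent and uniform. The covariances of the kernels $\mathbb I(X_{1k}\ne X_{2k})-3/4$ over pairs of sites sum to $\frac3{16}\binom m2=O(K)$. For a fixed design, however, $\sqrt K\ip\eta D$ converges in law to the sum of a normal variable and an independent, bounded, nonconstant variable. By Cram\'er's theorem, this limit is not normal. We therefore use the strong mixing coefficients. At lag $r$, the coefficient is the supremum of $|P(A\cap A')-P(A)P(A')|$ over all $k$, all events $A$ determined by the sites up to $k$, and all events $A'$ determined by the sites from $k+r$ on.

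Let $\mathcal E=\mathcal E_K$ be a $\sigma$-field, which may describe the genealogy, the ancestral sequence or the substitution rates. Put $\mathcal H_{ij}=E(D_{ij}\mid\mathcal E)$. Consider the following conditions.

\begin{itemize}
\item[(E1)] The array $\mathcal H$ is exchangeable and satisfies the four-point condition: the largest of $\mathcal H_{12}+\mathcal H_{34}$, $\mathcal H_{13}+\mathcal H_{24}$ and $\mathcal H_{14}+\mathcal H_{23}$ is almost surely attained at least twice.
\item[(E2)] One of the following holds for the columns $(X_{1k},\dots,X_{4k})$, $k\le K$.
\begin{itemize}
\item[(i)] They are independent given $\mathcal E$, and $K^2\Var(\Xi)\to\infty$.
\item[(ii)] Given $\mathcal E$, their strong mixing coefficients are bounded by a fixed summable sequence, and $\liminf K\Var(\Xi)>0$.
\end{itemize}
\end{itemize}

The growth condition in (i) is necessary for (a), because $K\Xi$ is an integer. Condition (E1) holds when $\mathcal E$ is trivial, and when the sequences are conditionally i.i.d.\ given $\mathcal E$.

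It also holds for the usual models on a clock genealogy. Suppose that $\mathcal E$ is generated by a tree with exchangeable coalescence times $t_{ij}$. Let site $k$ evolve along the tree as a reversible chain with transition matrices $P_k(t)$, started at the root from its stationary law $\pi_k$. This includes JC69, K80, F81 and HKY85. Then
\[
\mathcal H_{ij}=f(t_{ij}),\qquad f(t)=1-\frac1K\sum_{k=1}^K\sum_c\pi_{kc}\,P_k(2t)_{cc}.
\]
By reversibility, $P_k(t)_{cc}$ is a mixture of nonincreasing exponentials, so $f$ is nondecreasing. The four-point condition follows by inspecting the two rooted binary tree shapes with four leaves.

\begin{theorem}\label{evol}
Assume $H_0$, (E1) and (E2). Then statements (a)--(d) of Theorem \ref{main} hold if and only if
\begin{equation}\label{crit}
V_K=\frac{\Var(\Xi\mid\mathcal E)}{\Var(\Xi)}\to1\quad\text{in probability}.
\end{equation}
\end{theorem}

\begin{proof}
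Put $Z_K=\Xi/(2s)$ and $\mu_K=E(Z_K\mid\mathcal E)$, so that $EV_K+E\mu_K^2=1$. We claim that, for every real $t$,
\begin{equation}\label{condclt}
E\big(e^{it(Z_K-\mu_K)}\mid\mathcal E\big)-e^{-t^2V_K/2}\to0\quad\text{in probability}.
\end{equation}
The variable $K\Xi$ is a sum of $K$ functions of single columns, each bounded by $2$. On the event $\{\varepsilon\le V_K\le1/\varepsilon\}$ we apply a central limit theorem to the conditional law. In case (i) it is Lindeberg's theorem. In case (ii) it is the following special case of Rio (1997, Corollary 1). If a triangular array with rows of length $K$ is uniformly bounded, its strong mixing coefficients are dominated by a summable sequence, and the row sums have variance at least $cK$ with $c>0$, then the standardized row sums converge to $N(0,1)$. Both theorems apply to every sequence of admissible conditional laws, so the convergence is uniform on this event. On $\{V_K<\varepsilon\}$, both terms in \eqref{condclt} are within $t^2\varepsilon/2$ of $1$. Also $P(V_K>1/\varepsilon)\le\varepsilon$. This proves \eqref{condclt}.

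If \eqref{crit} holds, Fatou's lemma gives $EV_K\to1$, so $E\mu_K^2\to0$. Then \eqref{condclt} gives (a).

Conversely, assume (a). It suffices to show that $\mu_K\to0$ in probability. Indeed, \eqref{condclt} then gives $Ee^{-t^2V_K/2}\to e^{-t^2/2}$ for all $t$, and \eqref{crit} follows from the continuity theorem for Laplace transforms.

We may take $N_K$ finite. By Lemma \ref{limit} and Proposition \ref{quartet}, $Y^K$ converges in law to the i.i.d.\ standard normal array $Y$. Put $Q^K=E(Y^K\mid\mathcal E)$. By \eqref{ucent}, $Q^K$ is the $U$-centred version of $\mathcal H/s$. Centring adds the same amount to the three sums in (E1), so $Q^K$ is exchangeable and satisfies the four-point condition. Its entries are bounded in $L^2$. Let $Q$ be any subsequential limit, written in the form \eqref{AH}. The four-point condition defines a closed set, so $Q$ satisfies it too.

Let $\|\cdot\|_{(m)}$ be the operator norm of the leading $m\times m$ submatrix. Fatou's lemma, Jensen's inequality and uniform integrability give
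\[
E\|Q\|_{(m)}\le\lim_{K\to\infty}E\|Y^K\|_{(m)}=E\|Y\|_{(m)}=O(m^{3/4}).
\]
The last bound holds because the fourth power of $(Y_{ij})_{i,j\le m}$ has expected trace $O(m^3)$. For measurable $\psi_1,\psi_2$ bounded by $1$, exchangeability now yields
\[
m(m-1)\,\big|E\,Q_{12}\,\psi_1(U,U_1)\psi_2(U,U_2)\big|\le m\,E\|Q\|_{(m)} .
\]
Letting $m\to\infty$, we conclude that $E(Q_{12}\mid U,U_1,U_2)=0$.

Given $U,U_1,\dots,U_4$, the sums $Q_{12}+Q_{34}$, $Q_{13}+Q_{24}$ and $Q_{14}+Q_{23}$ are thus independent and centred. If one of them were not almost surely zero, then with positive probability it would be positive while the other two were nonpositive. This contradicts the four-point condition. So all three sums vanish, and $2\mu_K=Q^K_{12}-Q^K_{23}+Q^K_{34}-Q^K_{41}\to0$ in probability.
\end{proof}

The first consequence covers the setting of Bordin et al.\ (2026), with no restriction on $n$, $G$ or the group sizes.

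\begin{corollary}\label{mixing}
Assume $H_0$ and $\liminf K\Var(\Xi)>0$, and let $\sum_r\alpha(r)<\infty$.
\begin{enumerate}
\item If the columns $(X_{1k},\dots,X_{4k})$ have strong mixing coefficients at most $\alpha(r)$, then $T_n/\sqrt{\Var(T_n)}$ is asymptotically standard normal, uniformly over all designs.
\item Suppose that, given the MRCA $\mathbf X_o$, the sequences are i.i.d.\ with strong mixing coefficients at most $\alpha(r)$. Then the same conclusion holds if and only if $\Var(\Xi\mid\mathbf X_o)/\Var(\Xi)\to1$ in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{evol} with $\mathcal E$ trivial in the first case and $\mathcal E=\sigma(\mathbf X_o)$ in the second. In the second case, four independent sequences have joint coefficients at most $4\alpha(r)$ (Bradley, 2005, Section 5).
\end{proof}

The first part applies, for example, to many unlinked loci of bounded length, each with its own coalescent genealogy. Such sequences need not be conditionally independent given an ancestral sequence.

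The second consequence shows how close to a star a single genealogy must be. Let $\tau_{ij}$ be the coalescence times in the coalescent of Kingman (1982). The times $t^\circ+\varepsilon\tau_{ij}$ describe a population that expanded suddenly at time $t^\circ$ in the past, and $\varepsilon=0$ is the star tree.

\begin{corollary}\label{threshold}
Let $t_{ij}=t^\circ+\varepsilon_K\tau_{ij}$, with $t^\circ>0$ fixed and $0\le\varepsilon_K\le1$. Given the tree, let the sites evolve independently under one fixed irreducible, stationary and reversible substitution model. Then (a)--(d) hold if and only if $\varepsilon_K\sqrt K\to0$. They fail for Kingman's coalescent itself, $t_{ij}=\tau_{ij}$.
\end{corollary}

\begin{proof}
Let $\mathcal E$ be generated by the tree. Put $v_K=K\Var(\Xi\mid\mathcal E)\le4$ and
\[
b_K=E(\Xi\mid\mathcal E)=f(t_{12})-f(t_{23})+f(t_{34})-f(t_{41}).
\]
Then $K\Var(\Xi)=Ev_K+KEb_K^2$. The derivative $f'$ is continuous, bounded and positive. So $Eb_K^2\le C\varepsilon_K^2$. On the event $\{\tau_{12},\tau_{34}\le1,\ 2\le\tau_{23}=\tau_{41}\le3\}$, which has positive probability, we have $|b_K|\ge c\varepsilon_K$. Hence also $Eb_K^2\ge c'\varepsilon_K^2$ with $c'>0$.

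Suppose that $K\varepsilon_K^2\to0$. The probability of a substitution at a given site, in the part of the four-leaf tree older than $t^\circ$, tends to zero. So $v_K$ converges almost surely to its value $v_0>0$ for the star tree. Then $K\Var(\Xi)\to v_0$, so (E2) and \eqref{crit} hold.

Conversely, (a) implies (E2)(i), and hence \eqref{crit}. Thus $EV_K\to1$, which gives $KEb_K^2=o(Ev_K)=o(1)$ and $K\varepsilon_K^2\to0$. This argument also applies with $t^\circ=0$ and $\varepsilon_K=1$, and proves the last claim.
\end{proof}

\section{Discussion}\label{sec5}

For exchangeable sequences, normality of $T_n$ in all fixed designs is the same property as normality uniformly in the design, and both reduce to a limit theorem for four sequences. The restriction $n/K\to0$ can be dropped, the number of groups may grow, and groups of size two may be compared with arbitrarily large ones. Any central limit theorem for the scalar sum $K\Xi$, standardized by its variance, can be used as input. The test based on $T_n^*$ then has asymptotically correct level for all designs, without resampling.

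The criterion also shows when the approximation fails. In Corollary \ref{threshold}, shared branches of length of order $K^{-1/2}$ already destroy it. For a single non-recombining locus, a permutation test, which is valid under $H_0$, remains the safer choice.

Our results concern the null hypothesis and give no rate of convergence. They characterize normality for all designs together, so a particular growing sequence of designs may still have a normal limit when (a) fails. We do not know whether finitely many designs suffice in statement (b).

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aldous, D.\,J. (1981). Representations for partially exchangeable arrays of random variables. \emph{J. Multivariate Anal.} 11, 581--598.

Bordin, T.\,B., Pinheiro, H.\,P. and Pinheiro, A. (2026). Some homogeneity test statistics for DNA evolutionary models. arXiv:2609.06871.

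Bradley, R.\,C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} 2, 107--144.

Cai, L. and Hu, Q. (2026). Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. arXiv:2609.20529.

Chakraborty, S. and Zhang, X. (2021). A new framework for distance and kernel-based metrics in high dimensions. \emph{Electron. J. Stat.} 15. arXiv:1909.13469.

Chen, S.\,X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.

Chung, F.\,R.\,K., Graham, R.\,L. and Wilson, R.\,M. (1989). Quasi-random graphs. \emph{Combinatorica} 9, 345--362.

Cram\'er, H. (1936). \"Uber eine Eigenschaft der normalen Verteilungsfunktion. \emph{Math. Z.} 41, 405--414.

Daniels, H.\,E. (1944). The relation between measures of correlation in the universe of sample permutations. \emph{Biometrika} 33, 129--135.

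de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 261--277.

D\"obler, C. (2023). The Berry--Esseen bound in de Jong's CLT. arXiv:2307.03189.

Excoffier, L., Smouse, P.\,E. and Quattro, J.\,M. (1992). Analysis of molecular variance inferred from metric distances among DNA haplotypes. \emph{Genetics} 131, 479--491.

Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1893--1901.

Gao, H. and Shao, X. (2023). Two sample testing in high dimension via maximum mean discrepancy. \emph{J. Mach. Learn. Res.} 24. arXiv:2109.14913.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14, 1--16.

Hardy, G.\,H. (1933). A theorem concerning Fourier transforms. \emph{J. London Math. Soc.} 8, 227--231.

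Huang, K.\,H., Liu, X., Duncan, A.\,B. and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. arXiv:2302.05686.

Jaming, P., Matolcsi, M. and R\'ev\'esz, Sz.\,Gy. (2009). On the extremal rays of the cone of positive, positive definite functions. \emph{J. Fourier Anal. Appl.} 15, 561--582.

Kallenberg, O. (2005). \emph{Probabilistic Symmetries and Invariance Principles}. Springer.

Kingman, J.\,F.\,C. (1982). The coalescent. \emph{Stochastic Process. Appl.} 13, 235--248.

Liu, M., Zhou, D. and Chen, H. (2024). Generalized independence test. arXiv:2409.07745.

Pinheiro, A., Sen, P.\,K. and Pinheiro, H.\,P. (2009). Decomposability of high-dimensional diversity measures: quasi U-statistics, martingales and nonstandard asymptotics. \emph{J. Multivariate Anal.} 100, 1645--1656.

Pinheiro, A., Sen, P.\,K. and Pinheiro, H.\,P. (2011). A class of asymptotically normal degenerate quasi U-statistics. \emph{Ann. Inst. Statist. Math.} 63, 1165--1182.

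Rio, E. (1997). About the Lindeberg method for strongly mixing sequences. \emph{ESAIM Probab. Stat.} 1, 35--61.

Shapira, A. and Tyomkyn, M. (2021). Quasirandom graphs and the pantograph equation. \emph{Amer. Math. Monthly} 128, 630--639.

Sz\'ekely, G.\,J. and Rizzo, M.\,L. (2013). The distance correlation $t$-test of independence in high dimension. \emph{J. Multivariate Anal.} 117, 193--213.

Sz\'ekely, G.\,J. and Rizzo, M.\,L. (2014). Partial distance correlation with methods for dissimilarities. \emph{Ann. Statist.} 42, 2382--2412.

Withers, C.\,S. (1981). Central limit theorems for dependent variables. I. \emph{Z. Wahrsch. Verw. Gebiete} 57, 509--534.

Zhang, X. (2026). U-centering as subset ANOVA: edge regression and higher-order theory. arXiv:2608.01364.

Zhu, C. and Shao, X. (2021). Interpoint distance based two sample tests in high dimension. \emph{Bernoulli} 27. arXiv:1902.07279.

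\endgroup
\end{document}
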